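# A Short Proof That Compressed Coding Approaches Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Liang, Ma and Ping showed that the rate of a curve-matched compressed code tends to the Gaussian-input mutual information of the channel as the compression ratio vanishes. We give a short, self-contained proof. Once the signal-to-noise ratio is measured in units of the compression ratio, the channel curve stays fixed and the constellation curve rises to one, so the theorem follows by monotone convergence. The two area properties that identify the limit come from a single differentiation. The proof covers every finite constellation of zero mean and unit power and every memoryless channel, including channels with clipping or quantization.

**Index Terms.** Compressed coding, approximate message passing, curve matching, area theorem, minimum mean-square error.

## I. Introduction

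In compressed coding, the transmitter sends

$$\mathbf x=\mathbf A\mathbf c, \tag{1}$$

where $\mathbf c\in\mathbb R^N$ is a modulated codeword and $\mathbf A$ is a random $M\times N$ matrix. The ratio $\delta=M/N$ is called the compression ratio. The receiver combines a decoder for $\mathbf c$ with approximate message passing (AMP) [2] or generalized AMP (GAMP) [3].

Liang, Liang, Ma and Ping [1] studied codes whose transfer curve is matched to that of the channel. Their main result [1, Theorem 5] concerns symmetric constellations and channels $y=f(x)+n$ with Gaussian noise $n$. It states that the matched rate tends to $I(x;y)$ as $\delta\to0$, where $x\sim\mathcal N(0,1)$. The case $f(x)=x$ gives the Gaussian capacity [1, Theorems 1 and 2]. The result is extended to $y=f(x+n)$ in [1, Appendix C].

The proof in [1] starts with binary phase shift keying (BPSK). It locates a crossing of two curves by a Taylor expansion and a quadratic equation, and then estimates the area between them. This is repeated for non-linear channels, using an upper bound on the channel curve. Other constellations are reduced to BPSK by comparing minimum mean-square errors (MMSEs). The proof also imports a code area theorem [4], properties of the MMSE [5] and the monotonicity of the channel curve [6].

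For linear channels at fixed $\delta$, the matched rate has been related to the constrained capacity, under further assumptions, in [7], [8]. A replica analysis of the dependence on $\delta$, again for linear channels, is given in [9]. We know of no other proof of the non-linear result of [1].

This paper proves that result without locating any crossing. Its contributions are the following.

- We obtain the limit from one substitution and monotone convergence. The Taylor expansions, the bound on the channel curve and the reduction to BPSK all disappear. The last two steps do not hold as stated (Appendix B), so the argument also repairs the proof.
- We prove both area properties from one identity, which we derive in full. No lemma of [1] and no result of [4]–[6] is used.
- We treat all channels and constellations together, with no regularity or symmetry assumption. The same formula shows that the convergence is monotone and gives a bound for each finite $\delta$.

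The area properties themselves are known. The identity behind them is due to Guo, Shamai and Verdú [10], and we prove it by Han and Song's method of differentiating at a fixed sample point [11]. The use of the channel output as side information comes from [1, Appendix B]. Our substitution appears in [1, Section IV-D], where it serves to plot the curves of spatially coupled codes. The new observation is that this substitution makes the whole crossing analysis unnecessary.

## II. Compressed-Coding Scheme

### A. System Model

Logarithms are natural, and $\operatorname{mmse}(X|U)=\mathrm E\|X-\mathrm E[X|U]\|^2$. The letters $w$ and $\mathbf w$ denote independent standard Gaussian noise.

Let $\mathcal S\subset\mathbb R$ be a finite constellation whose uniformly distributed symbol $s$ has $\mathrm E[s]=0$ and $\mathrm E[s^2]=1$. The codeword $\mathbf c$ is uniform on a code $\mathcal C\subset\mathcal S^N$, and each of its entries is uniform on $\mathcal S$. The rates before and after compression are

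$$R_{\rm C}=\frac1N\log|\mathcal C|,\qquad R_{\rm AC}=\frac{R_{\rm C}}{\delta}.$$

The entries of $\mathbf A$ are independent $\mathcal N(0,1/N)$ variables. The vector (1) passes through an arbitrary memoryless channel with real output. We write $y$ for the output of one use of this channel with input $x\sim\mathcal N(0,1)$.

### B. Evolution Analysis

State evolution describes the receiver by the recursion $\rho^k=\varphi(v^k)$, $v^{k+1}=\psi(\rho^k)$, where $v$ is a variance and $\rho$ is a signal-to-noise ratio (SNR). The two curves are defined as in [1].

For $0<v\le1$, let $(x,\hat p)$ be a zero-mean Gaussian pair such that

$$\mathrm E[\hat p^2]=\mathrm E[x\hat p]=1-v,\qquad \hat p\to x\to y\ \text{ is a Markov chain}. \tag{2}$$

The channel curve is

$$\varphi(v)=\delta\,\gamma(v),\qquad \gamma(v)=\frac{v-\operatorname{mmse}(x|\hat p,y)}{v^2}. \tag{3}$$

The function $\gamma$ does not depend on $\delta$. It is nonnegative because $\operatorname{mmse}(x|\hat p)=v$.

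The curves of the code and of the constellation are

$$\psi_N(\rho)=\frac1N\operatorname{mmse}(\mathbf c\,|\sqrt\rho\,\mathbf c+\mathbf w),\qquad \operatorname{mmse}(\mathcal S,\rho)=\operatorname{mmse}(s\,|\sqrt\rho\,s+w).$$

Estimating each entry from its own observation shows that

$$\psi_N(\rho)\le \operatorname{mmse}(\mathcal S,\rho). \tag{4}$$

In the large system limit we take, for each $\delta$, a sequence of codes for which $\psi_N$ converges pointwise to a function $\psi$. From now on $R_{\rm C}$ denotes the limit of their rates. Lemma 2 shows that this limit exists.

### C. Area Property

Both areas are computed from the following identity.

**Lemma 1.** *Let $X$ and $V$ be jointly distributed random vectors with $\mathrm E\|X\|^2<\infty$. Let $\mathbf r_\rho=\sqrt\rho\,X+\mathbf w$, with $\mathbf w$ independent of $(X,V)$. Then*

$$I(X;V)=\frac12\int_0^\infty\big[\operatorname{mmse}(X|\mathbf r_\rho)-\operatorname{mmse}(X|\mathbf r_\rho,V)\big]\,d\rho, \tag{5}$$

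*where both sides may be infinite.*

*Proof:* See Appendix A. ∎

The first consequence is the code area property of [4].

**Lemma 2.** *The rates converge, and $R_{\rm C}=\frac12\int_0^\infty\psi(\rho)\,d\rho$.*

*Proof:* Taking $X=V=\mathbf c$ in (5) gives $\frac1N\log|\mathcal C|=\frac12\int_0^\infty\psi_N(\rho)\,d\rho$. Taking $X=V=s$ shows that $\operatorname{mmse}(\mathcal S,\cdot)$ has the finite integral $2\log|\mathcal S|$. By (4), dominated convergence applies. ∎

The second is the channel area property of [1, Theorem 4]. It can also be read as Föllmer's entropy formula (see [12]) for the law of $x$ given $y$.

**Lemma 3.** $I(x;y)=\frac12\int_0^1\gamma(v)\,dv$.

*Proof:* Take $X=x$ and $V=y$ in (5), and put $v=1/(1+\rho)$. The Gaussian estimate $\hat p=\mathrm E[x|r_\rho]=v\sqrt\rho\,r_\rho$ satisfies (2), and it determines $r_\rho$ when $\rho>0$. The integrand in (5) is therefore $v-\operatorname{mmse}(x|\hat p,y)$. Now substitute $d\rho=-dv/v^2$. ∎

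### D. Achievable Rate

With $\lambda$ denoting Lebesgue measure, define

$$\Gamma(t)=\lambda\{v\in(0,1):\gamma(v)>t\},\qquad \varphi^{-1}(\rho)=\Gamma(\rho/\delta). \tag{6}$$

For a decreasing $\varphi$, as in [1], this is the usual inverse, extended by $1$ below the range of $\varphi$ and by $0$ above it. Writing it in the form (6) means that we never need to prove monotonicity.

The function $\Gamma$ takes values in $[0,1]$ and does not depend on $\delta$. Tonelli's theorem and Lemma 3 give

$$\frac12\int_0^\infty\Gamma(t)\,dt=\frac12\int_0^1\gamma(v)\,dv=I(x;y). \tag{7}$$

The curve matching principle asks for the largest $\psi$ that respects (4) and does not rise above $\varphi^{-1}$. This is the *matching condition* of [1]:

$$\psi(\rho)=\min\{\varphi^{-1}(\rho),\ \operatorname{mmse}(\mathcal S,\rho)\},\qquad \rho>0. \tag{8}$$

### E. Approaching Capacity

**Theorem 1.** *Fix any memoryless channel and any finite constellation of zero mean and unit power. Suppose that (8) holds for each $\delta$ considered. Then*

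$$R_{\rm AC}\uparrow I(x;y)\qquad\text{as }\ \delta\downarrow0 .$$

*Proof:* Insert (8) into Lemma 2 and substitute $\rho=\delta t$. This gives

$$R_{\rm AC}=\frac12\int_0^\infty\min\{\Gamma(t),\ \operatorname{mmse}(\mathcal S,\delta t)\}\,dt. \tag{9}$$

We have $\operatorname{mmse}(\mathcal S,\rho)\uparrow1$ as $\rho\downarrow0$. Indeed, lowering the SNR amounts to adding independent noise, and the posterior mean of $s$ is bounded and tends to $\mathrm E[s]=0$.

Since $\Gamma\le1$, the integrand in (9) increases to $\Gamma(t)$ as $\delta\downarrow0$. Monotone convergence and (7) finish the proof. ∎

**Remark 1.** Theorem 1 contains Theorems 1, 2 and 5 of [1]. The limit there is written as $\delta,R_{\rm C}\to0$ with $R_{\rm C}/\delta$ fixed. Under (8), $R_{\rm C}$ is determined by $\delta$, and Theorem 1 applies along every sequence $\delta\to0$. When $I(x;y)$ is finite, $R_{\rm C}\le\delta I(x;y)$ tends to zero automatically.

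**Remark 2.** We used only that $\operatorname{mmse}(\mathcal S,\cdot)$ satisfies (4), is integrable, and increases to $1$ as $\rho\downarrow0$. These facts hold, with the same proofs, for quadrature constellations. One reads each symbol as two real coordinates and measures power and error per coordinate.

**Remark 3.** As in [1], matching is a hypothesis, and no matched code is constructed. Interpreting $R_{\rm AC}$ as a rate attained by the iterative receiver also requires the accuracy of state evolution [1, Assumption 1]. That assumption plays no part in the proof of Theorem 1.

## III. Gaussian, Clipped and Quantized Channels

### A. Limiting Rate

Let $n\sim\mathcal N(0,\sigma^2)$. For $y=x+n$ we have $\operatorname{mmse}(x|\hat p,y)=v\sigma^2/(v+\sigma^2)$, so (3) becomes the AMP curve

$$\varphi(v)=\frac{\delta}{v+\sigma^2}. \tag{10}$$

Theorem 1 then gives $R_{\rm AC}\uparrow\frac12\log(1+1/\sigma^2)$, the Gaussian capacity.

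Clipping has the form $y=f(x)+n$, and quantization has the form $y=f(x+n)$. Theorem 1 applies to both, for every measurable $f$. It does not require $\gamma$ to be bounded or the two curves in (8) to cross only once.

### B. Rate at a Finite Compression Ratio

**Corollary 1.** *Suppose that (8) holds and that $\gamma\le G$ for a constant $G$. Then*

$$\operatorname{mmse}(\mathcal S,\delta G)\,I(x;y)\le R_{\rm AC}\le I(x;y).$$

*Proof:* We have $\Gamma(t)=0$ for $t\ge G$. For $t<G$, the integrand in (9) lies between $\Gamma(t)\operatorname{mmse}(\mathcal S,\delta G)$ and $\Gamma(t)$, because $\min\{a,b\}\ge ab$ for $a,b\in[0,1]$. Integrate and use (7). ∎

For $y=f(x+n)$ one may take $G=1/\sigma^2$, as noted in [1, Appendix C]. The reason is that applying $f$ cannot reduce the MMSE, so $\varphi$ is at most the curve (10).

## IV. Conclusions

The rate of a matched compressed code is given by the integral (9), in which the compression ratio enters only through the constellation curve. As $\delta$ decreases, that curve rises to one and the rate rises to $I(x;y)$. This proves the capacity result of [1] for linear and non-linear channels at once, and extends it to asymmetric constellations and arbitrary memoryless channels.

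## Appendix A: Proof of Lemma 1

Let $g$ be the density of $\mathbf w$ and $d$ its dimension. For $a\ge0$ put $\mathbf r=aX+\mathbf w$. The conditional density of $\mathbf r$ given $V$, evaluated at $\mathbf r$ itself, is

$$L(a)=\int g\big(\mathbf w+a(X-\xi)\big)\,P_{X|V}(d\xi).$$

Hold $(X,V,\mathbf w)$ fixed. Almost surely $L$ is positive and continuously differentiable, and we may differentiate under the integral, because $\nabla g(u)=-u\,g(u)$ is bounded and $P_{X|V}$ has a finite first moment.

By Bayes' rule, $g(\mathbf r-a\xi)P_{X|V}(d\xi)/L(a)$ is the law of $X$ given $(\mathbf r,V)$. Let $\hat X$ be its mean. Differentiating, and then expanding about $\hat X$, gives

$$\begin{aligned}
-\frac{d}{da}\log L(a)&=\int(\mathbf r-a\xi)^{\mathsf T}(X-\xi)\,P_{X|\mathbf r,V}(d\xi)\\
&=(\mathbf r-a\hat X)^{\mathsf T}(X-\hat X)+a\,\mathrm E\big[\|X-\hat X\|^2\,\big|\,\mathbf r,V\big].
\end{aligned} \tag{11}$$

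The first term has mean zero, since $\mathbf r-a\hat X=\mathrm E[\mathbf w|\mathbf r,V]$ is a function of $(\mathbf r,V)$. The second has mean $a\operatorname{mmse}(X|\mathbf r,V)$.

By the Cauchy–Schwarz inequality, the mean absolute value of (11) is at most $(d\,\mathrm E\|X\|^2)^{1/2}+a\,\mathrm E\|X\|^2$. Fubini's theorem therefore lets us integrate over $0\le a\le\sqrt\rho$ and take expectations. With $L(0)=g(\mathbf w)$ and $\tau=a^2$, we obtain

$$h(\mathbf r_\rho|V)-h(\mathbf w)=\frac12\int_0^\rho\operatorname{mmse}(X|\mathbf r_\tau,V)\,d\tau,$$

where $h$ is differential entropy. Subtracting this from the same identity with a constant $V$ yields

$$I(\mathbf r_\rho;V)=\frac12\int_0^\rho\big[\operatorname{mmse}(X|\mathbf r_\tau)-\operatorname{mmse}(X|\mathbf r_\tau,V)\big]\,d\tau. \tag{12}$$

It remains to let $\rho\to\infty$. Data processing gives $I(\mathbf r_\rho;V)\le I(X;V)$. Conversely, $(\mathbf r_\rho/\sqrt\rho,V)\to(X,V)$ almost surely, and relative entropy is jointly lower semicontinuous under weak convergence [13]. Hence $\liminf I(\mathbf r_\rho;V)\ge I(X;V)$. The integrand in (12) is nonnegative, so (5) follows. ∎

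## Appendix B: Two Estimates in the Earlier Proof

This appendix supports a statement in Section I and is not needed for Theorem 1.

*The bound on the channel curve.* Proposition 1 of [1] asserts that $\varphi(v)\le\delta(1+\sigma^2)/(4\sigma^2)$. For $f(x)=x$ and $\sigma^2=1$, the right side is $\delta/2$. However, (10) gives $\varphi(v)=\delta/(1+v)>\delta/2$ for all $v<1$.

*The reduction to BPSK.* The proof of [1, Theorem 2] uses $\operatorname{mmse}(\mathcal S,\rho)\ge\operatorname{mmse}(\{\pm1\},\rho)$ for every symmetric $\mathcal S$. Let $\mathcal S$ have $K$ points, with two at $\pm b$ and the rest placed symmetrically in $[-1/K,1/K]$. Unit power forces $b^2\sim K/2$.

Estimate $s$ by rounding $s+w/\sqrt\rho$ to the nearest of $-b,0,b$. The error is always at most $2b$. For large $K$ it is at most $1/K$ unless $|w|\ge b\sqrt\rho/4$. Thus, for fixed $\rho>0$,

$$\operatorname{mmse}(\mathcal S,\rho)\le K^{-2}+8b^2e^{-\rho b^2/32}\to0\qquad(K\to\infty),$$

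whereas $\operatorname{mmse}(\{\pm1\},\rho)>0$.
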